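# Distribution-Free Prediction Sets for a Selected Subject in Two-Layer Hierarchical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction of a new observation on one of $k$ subjects, each observed $n$ times, when the subject is chosen after the data are seen. Protecting against every choice amounts to covering the worst subject. If subjects are treated separately, bounded sets at level $1-\alpha$ require $n$ of order $(\log k)/\alpha$. We show that borrowing strength removes this requirement. An order statistic method covers all subjects, for arbitrary distributions, with a finite sample guarantee that does not depend on $k$. For outcomes with $d$ possible values, a second method is nearly optimal for every hierarchical distribution and every $k$. Given $O(d\log n)$ extra observations per subject and a small fixed slack in the level, it matches any valid competitor on almost all subjects, outside an event whose probability is about the competitor's allowed failure probability. When $(\log k)/n\to\lambda>0$ and the hierarchical distribution has algebraic support, we characterize the optimal sets for finite outcomes explicitly. In the same regime, for identically distributed continuous scores and $\alpha<1/2$, the order statistic method is optimal among threshold methods. As $\lambda\to0$, its safety margin is half of the Bonferroni margin.

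*Keywords:* conformal prediction, borrowing strength, post-selection inference, tolerance regions.

## 1. INTRODUCTION

Let $P_1,\ldots,P_k$ be independent random distributions with law $\Pi$. Given these, subject $j$ contributes an iid sample $\mathcal D_j=(Y_{j1},\ldots,Y_{jn})$ from $P_j$, independently of the other subjects. Dunn, Wasserman and Ramdas (2023) introduced distribution-free prediction for this model. One of their tasks is to predict the next observation on an existing subject, and they ask how the other subjects can help.

Their subject is fixed in advance. In a medical database, however, the patient of interest is often singled out because of what the data show, and this can destroy coverage. Take $n=20$ and $k=1000$, and use each subject's second largest value of a fixed continuous score as its threshold. A fixed subject has miscoverage $2/21$. The miscoverage of the worst subject has median about $0.39$.

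Write $C_j$ for the set reported for subject $j$, and let $p_j=P_j(C_j^c)$. We call a procedure **$(\alpha,\delta)$-valid** if
$$\mathbb P\Big(\max_{j\le k}p_j>\alpha\Big)\le\delta\quad\text{for every }\Pi. \tag{1}$$
A selected subject then has coverage at least $1-\alpha-\delta$, however it is chosen. We consider three questions.

1. **How many observations per subject are needed?** Separate treatment needs about $\log(k/\delta)/\alpha$ observations for bounded sets. With borrowing, about $\log(1/\delta)/\alpha$ suffice for every $k$, as for a single subject (Theorems 2 and 3).

2. **Is there a best procedure?** For finite outcome spaces, one procedure nearly matches every valid competitor, under every $\Pi$ and for every $k$. The comparison covers almost all subjects and allows a small slack in sample size and level (Theorem 5).

3. **What does selection cost?** For finite outcomes with $(\log k)/n\to\lambda$, we give a lower bound for every $\Pi$ and attain it when the support of $\Pi$ is algebraic (Theorem 6). For smooth algebraic supports and $\lambda\to0$, the optimal margin is $\max\{\rho,\frac12\sqrt{1+\rho^2}\}$ times the Bonferroni margin. Here $\rho\in[0,1]$ measures how closely the differences between subjects align with coverage (Theorem 7).

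### 1.1 Related Work

Lee, Barber and Willett (2023) give finite sample methods for a new subject. For an existing subject, Dobriban and Yu (2023) and Mallick et al. (2026) calibrate across subjects. Bersson and Hoff (2024) and Shen, Pan and Xia (2026) use other subjects to improve the score and calibrate within the target. These guarantees concern a prespecified target. Jin and Ren (2025) treat test points chosen by a known selection rule.

The link between arbitrary selection and simultaneous inference follows Berk et al. (2013). For one subject, (1) defines a tolerance region (Wilks, 1941; Vovk, 2012). Octadion, Yudistira and Nakashima (2026) document the worst-group shortfall of separate thresholds. The standard remedy is a Bonferroni correction, as in Salem et al. (2026). Zrnic and Fithian (2024) reduce such corrections by restricting attention to the plausible outputs of a given selection rule. Our guarantee covers all rules. We know of no earlier optimality theory for (1).

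Several of our tools have precedents. Taking the largest of several group thresholds appears in Barber et al. (2021), and the proof of Theorem 3 resembles the negative binomial argument of Janson and Su (2016). Method 2 optimizes over mixing measures that fit the data, like the F-localization of Ignatiadis and Wager (2022). The lower bound in Theorem 6 uses sparse mixture calculations of the kind developed by Ingster (1997), Donoho and Jin (2004) and Cai and Wu (2014). Theorem 1 uses the resampling construction of Barber (2020).

### 1.2 Paper Outline

Section 2 relates selection to the worst subject. Sections 3 and 4 present methods for real-valued scores and for finite outcomes. Section 5 computes the cost of selection, and Section 6 concludes. Appendix A contains the proofs.

## 2. BACKGROUND ON SELECTION

Procedures may use external randomness, and $\alpha,\delta\in(0,1)$ throughout. A *selection rule* is a random index $J$ such that the new observation $Y_{J,n+1}$ has law $P_J$, given $J$, the data, the sets and $P_1,\ldots,P_k$. This allows side information, such as a clinician's knowledge of the patients. For nonatomic outcomes, forbidding side information does not make the problem easier.

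**Theorem 1.** *(a) For any $\Pi$, the maximum of $\mathbb P(Y_{J,n+1}\notin C_J)$ over selection rules is $\mathbb E\max_jp_j$.*

*(b) Let the outcomes be real. Suppose $\mathbb P(Y_{J,n+1}\notin C_J)\le\alpha$ for every $\Pi$ and every $J$ that is a function of the data and the reported sets. Then $\mathbb E\max_jp_j\le\alpha$ for every $\Pi$ concentrated on nonatomic distributions.*

By Markov's inequality, $\mathbb E\max_jp_j\le\alpha$ implies $\mathbb P(\max_jp_j>\alpha')\le\alpha/\alpha'$ for $\alpha'>\alpha$. The lower bounds in Theorems 5, 6 and 8 allow any failure probability below one, so they also constrain procedures with this weaker guarantee.

## 3. PREDICTION FROM REAL-VALUED SCORES

Suppose each observation is reduced to a real nonconformity score $S_{ji}$. The score function may use covariates and may differ between subjects. It may also be fitted on separate pilot observations from all subjects, on which we then condition. A *threshold procedure* reports for subject $j$ the outcomes with score at most $t_j$, where $t_j$ may depend on all the scores. Let $S_{j(r)}$ be the $r$th largest score of subject $j$.

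### 3.1 Method 0: Isolating Each Subject

Call a procedure *isolated* if $C_j$ depends only on $\mathcal D_j$ and external randomness. The Bonferroni method takes $t_j=S_{j(r)}$ with $k\,\mathbb P\{\mathrm{Bin}(n,\alpha)<r\}\le\delta$. No such $r\geq1$ exists when $k$ is large, and other isolated procedures face the same obstacle.

**Theorem 2.** *Suppose a procedure for real outcomes is $(\alpha,\delta)$-valid and always reports bounded sets. Then $(1-\alpha)^n\le e\delta$. If it is isolated, then*
$$1-\{1-(1-\alpha)^n\}^k\le\delta .$$

### 3.2 Method 1: A Common Floor

This method allows unequal sample sizes $n_j$. Choose integers $1\le r_j\le s_j\le n_j$ and $1\le L\le k$. Let the *floor* $\tau$ be the $L$th largest of $S_{1(s_1)},\ldots,S_{k(s_k)}$, and set
$$t_j=\max\{S_{j(r_j)},\tau\}.$$
Taking $L>1$ keeps a few outlying subjects from determining the floor. Define
$$u_j=\mathbb P\{\mathrm{Bin}(n_j,\alpha)<r_j\},\qquad v_j=\mathbb P\{\mathrm{Bin}(n_j,\alpha)\ge s_j\},\qquad \kappa=\max_j u_j/v_j .$$

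**Theorem 3.** *For every $k$, conditionally on any $P_1,\ldots,P_k$, Method 1 satisfies*
$$\mathbb P\Big(\max_jp_j>\alpha\Big)\le1-(1+\kappa)^{-L}.$$
*With common values of $n,r,s$ and with $L=1$, the bound is $u/(u+v)$. In that case no smaller bound holds for all $k$ and all $P_1,\ldots,P_k$.*

A subject can fail only if its sample is unusually low. If enough subjects are at risk for this to be likely, one of them will probably have an unusually high sample, which raises the floor. The guarantee therefore depends on a ratio of two tail probabilities, and the factor $k$ disappears.

With $r=s=L=1$ the bound is $(1-\alpha)^n$. This matches the first condition of Theorem 2 up to the factor $e$. The choice $r=s$, $L=1$ simply takes the largest of the separate thresholds. The efficiency gain in Theorem 8 comes from taking $r<s$.

### 3.3 Numerical Example

Let $n=100$, $k=10{,}000$ and $\alpha=\delta=0.1$. The left side of the display in Theorem 2 is $0.23$, so no valid isolated procedure always reports bounded sets. Method 1 with $(r,s,L)=(4,15,1)$ has $u\approx0.0078$ and $v\approx0.0726$, so it is valid. If all subjects share a continuous score distribution, the floor lies below its 96th percentile with probability about $0.9$. A typical subject then receives a set with coverage near $96\%$.

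## 4. PREDICTION FOR FINITE OUTCOMES

A common floor can be conservative when subjects differ greatly. We now give a method that adapts to any heterogeneity. Let the outcomes take values in $\{1,\ldots,d\}$. They may be class labels or fixed bins of a score.

### 4.1 Method 2: Certifying Sets

The *type* $R_j$ of subject $j$ is its empirical distribution. There are at most $T=(n+1)^d$ types. Let $N_R$ be the number of subjects of type $R$, and let $f_n(R,Q)$ be the probability that $n$ draws from $Q$ have type $R$. For a finite nonnegative measure $\nu$ on the probability simplex, put
$$\mu_R(\nu)=\int f_n(R,Q)\,d\nu(Q).$$
Call $\nu$ *feasible* if
$$\big|\sqrt{\mu_R(\nu)}-\sqrt{N_R}\big|\le\sqrt{\log(4T/\delta)}\quad\text{for every type }R.$$
A set $A$ is *certified* for type $R$ if every feasible $\nu$ satisfies
$$\int_{\{Q:\,Q(A^c)>\alpha\}}f_n(R,Q)\,d\nu(Q)\le\frac{\delta}{2T^2}. \tag{2}$$
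The integral is the expected number of subjects who have type $R$ and would be undercovered by $A$. The full outcome space is always certified. Method 2 reports a smallest set certified for $R_j$, under any chosen measure of size. Checking (2) is a linear program in $\nu$, which is manageable only for small $d$.

**Theorem 4.** *Method 2 is $(\alpha,\delta)$-valid for all $n$ and $k$, even conditionally on $P_1,\ldots,P_k$.*

### 4.2 Optimality for Every Hierarchical Distribution

The competitor in the next theorem must be valid for all hierarchical distributions, but it may be designed with knowledge of the true one.

**Theorem 5.** *Let $0<\epsilon<\alpha/4$ and $\eta,\delta'\in(0,1)$. Suppose that*
$$h=\Big\lceil 7\epsilon^{-2}\log\frac{10(n+1)^d}{\delta\eta}\Big\rceil\le n/2 .$$
*Let $C'_1,\ldots,C'_k$ come from any $(\alpha-4\epsilon,\delta')$-valid procedure that uses the first $n-h$ observations of each subject. Then, for every $k$ and every $\Pi$, with probability at least $1-\delta'-\eta$, the set $C_j'$ is certified for $R_j$ for all but at most $\eta k$ subjects. For those subjects, the set reported by Method 2 is no larger than $C'_j$.*

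The term $\delta'$ is needed because a competitor may report empty sets with probability $\delta'$. For fixed $d$ and $\delta$, we may let $\epsilon$, $\eta$ and $h/n$ all tend to zero as $n$ grows, with no condition on $k$. When the outcomes are bins, the comparison is with procedures that see the same bins.

## 5. THE COST OF SELECTION

In this section $\alpha$, $\delta$ and $\Pi$ are fixed, $n\to\infty$, and $(\log k)/n\to\lambda\in(0,\infty)$. We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, and we identify a Bernoulli law with its mean.

### 5.1 Finite Outcomes

Let $\mathcal M$ be the closed support of $\Pi$, and let $I(R)=\min_{P\in\mathcal M}D(R\|P)$. Define
$$\psi(Q)=\begin{cases}\lambda,&Q\in\mathcal M,\\[2pt] \inf_R\big[D(R\|Q)+\tfrac12\{\lambda-I(R)\}_+\big],&Q\notin\mathcal M,\end{cases} \tag{3}$$
where $R$ ranges over the simplex.

Roughly, $e^{n\psi(Q)}$ subjects with law $Q$ could be present without being noticed. They would contribute about $e^{n\{\psi(Q)-D(R\|Q)\}}$ subjects of type $R$. The population already has about $e^{n\{\lambda-I(R)\}}$ such subjects, and this count fluctuates by its square root.

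We call $\mathcal M$ *algebraic* if it is the common zero set, within the simplex, of finitely many polynomials. Examples are finite sets (latent class models), the whole simplex (Dirichlet models), and the family of binomial laws with a given number of trials (beta-binomial and logit-normal models).

**Theorem 6.** *Let the outcome space be finite and fixed.*

*(a) For any $\Pi$, any sequence of $(\alpha,\delta)$-valid procedures and any $\eta>0$, the following holds with probability at least $1-\delta-o(1)$. All but $\eta k$ subjects satisfy*
$$Q(C_j^c)\le\alpha\quad\text{for every }Q\text{ with }D(P_j\|Q)<\psi(Q).$$
*For isolated procedures, this holds with $\lambda$ in place of $\psi(Q)$.*

*(b) Suppose $\mathcal M$ is algebraic. For all but $o_p(k)$ subjects, Method 2 certifies every set $A$ such that*
$$Q(A^c)<\alpha\quad\text{for every }Q\text{ with }D(P_j\|Q)\le\psi(Q).$$
*For arbitrary $\mathcal M$, this holds after deleting the factor $\frac12$ in (3).*

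For algebraic supports, the two conditions differ only in which inequalities are strict. An isolated procedure must protect against a divergence ball of radius $\lambda$. With borrowing, the radius is at most $\lambda/2$ at every distribution outside the support. If the support is the whole simplex, borrowing gives no improvement at this scale.

### 5.2 Smooth Supports

Let $P$ have positive coordinates, and suppose $\mathcal M$ is a $C^1$ manifold without boundary near $P\in\mathcal M$, possibly of dimension zero. Fix $A$ with $p=P(A^c)\in(0,1)$. Let $\rho^2$ be the fraction of the variance of $1\{Y\notin A\}$ explained by linear regression on the likelihood scores of $\mathcal M$ at $P$.

**Theorem 7.** *Under these assumptions, as $\lambda\to0$,*
$$\sup\{Q(A^c):D(P\|Q)\le\psi(Q)\}-p\ \sim\ \max\Big\{\rho,\frac{\sqrt{1+\rho^2}}2\Big\}\sqrt{2\lambda p(1-p)}.$$
*The same holds with a strict inequality in the constraint.*

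The ball of radius $\lambda$ gives the Bonferroni margin $\sqrt{2\lambda p(1-p)}$. Thus borrowing halves the margin in latent class models, where $\rho=0$. For $\rho^2<1/3$, the margin is set by subjects who might lie outside the support undetected. For $\rho^2>1/3$, it is set by subjects inside the support who have misleading samples.

### 5.3 Identically Distributed Scores

We return to real scores and assume $\alpha<1/2$. For $a\in[0,\alpha)$, let $b(a)\in(\alpha,1)$ solve $D(b\|\alpha)=D(a\|\alpha)$. The map $a\mapsto D(b(a)\|a)$ decreases continuously from $\infty$ to $0$. Hence there is a unique $a^*=a^*(\lambda)\in(0,\alpha)$ with
$$D(b(a^*)\|a^*)=\lambda .$$
Let $a_0\in(0,\alpha)$ solve $D(a_0\|\alpha)=\lambda$, and set $a_0=0$ if there is no solution.

**Theorem 8.** *Suppose all subjects have the same continuous score distribution.*

*(a) Use Method 1 with $L=1$, $s=\lceil nb(a^*)\rceil$, and the largest $r\le s$ for which $u/(u+v)\le\delta$. This $r$ exists for large $n$, and $p_j\to a^*$ in probability for each $j$.*

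*(b) For any $(\alpha,\delta)$-valid threshold procedures, any $a>a^*$ and any $\eta>0$,*
$$\limsup\mathbb P\big(\#\{j:p_j>a\}>\eta k\big)\le\delta .$$
*For isolated threshold procedures, this holds for every $a>a_0$.*

Larger $p_j$ means a smaller set, so Method 1 is optimal here. It remains valid if the score distributions differ. We always have $a^*>a_0$, because $D(a^*\|\alpha)=D(b(a^*)\|\alpha)<\lambda$. As $\lambda\to0$, a quadratic expansion of $D$ gives $\alpha-a^*\sim\frac12(\alpha-a_0)$. Once $\lambda\ge-\log(1-\alpha)$, we have $a_0=0$ while $a^*$ stays positive.

### 5.4 Normal Random Effects

Let $Y_{ji}=\theta_j+\varepsilon_{ji}$, where the $\theta_j$ are iid from any law and the errors are independent standard normal. Reserve a fraction $\phi\in(0,1)$ of each sample to compute a mean $\hat\theta_j$. Apply the method of Theorem 8(a), with $\lambda/(1-\phi)$ in place of $\lambda$, to the remaining scores $|Y_{ji}-\hat\theta_j|$. Let $z(a)$ be the upper $a$ quantile of $N(0,1)$.

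**Theorem 9.** *In this model, with $\alpha<1/2$, the interval for each fixed $j$ has half-length at most*
$$z\big(\tfrac12a^*(\lambda/(1-\phi))\big)+\sqrt{2\lambda/\phi}+o_p(1).$$
*For any $(\alpha,\delta)$-valid interval procedures and any $\eta>0$, with probability at least $1-2\delta-o(1)$, all but $\eta k$ intervals have half-length at least $z(a^*(\lambda))-\eta$.*

As $\lambda\to\infty$, we have $\log(1/a^*)\sim\lambda/b(0)$. The ratio of the two bounds therefore tends to $(1-\phi)^{-1/2}+\{b(0)/\phi\}^{1/2}$. With $\phi=b(0)^{1/3}$, this limit tends to one as $\alpha\to0$.

## 6. CONCLUSION

When every subject must be covered, the other subjects provide more than a better score. Their data limit how many subjects can have misleading samples. This removes $k$ from the sample size requirement, and formula (3) measures how much further it helps.

For real scores that are comparable across subjects, we recommend the common floor. For outcomes with few values, Method 2 adapts to any hierarchical distribution. Our optimality results concern almost all subjects and assume equal sample sizes. We have not found the explicit optimum for nonalgebraic supports, or the exact constant for normal random effects at fixed $\alpha$ and $\lambda$.

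## APPENDIX A: MATHEMATICAL DETAILS

**Proof of Theorem 1.** The miscoverage probability is $\mathbb Ep_J$, and $J=\arg\max_jp_j$ is allowed. This proves (a).

For (b), draw $Q_1,\ldots,Q_M$ independently from $\Pi$, and draw $M$ points from each. Let $\hat Q_i$ be the empirical law of the $i$th sample, and let $\hat\Pi$ be uniform on these laws. All $M^2$ points are distinct almost surely. Under $\hat\Pi$, the data of subject $j$ therefore reveal its index $i(j)$. Given the construction, $J=\arg\max_jQ_{i(j)}(C_j^c)$ is a function of the data and the sets, so its miscoverage is at most $\alpha$.

Now average over the construction, generating $n+1$ observations per subject. With probability at least $1-\{k^2+k(n+1)^2\}/M$, no index and no point is drawn twice. Conditionally on this event, the laws $Q_{i(j)}$ and the observations follow the hierarchical model with law $\Pi$. Letting $M\to\infty$ gives $\mathbb E\max_jp_j\le\alpha$. ∎

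**Proof of Theorem 2.** Fix $\alpha'\in(\alpha,1)$. Let $Q$ put mass $1-\alpha'$ at $0$ and mass $\alpha'$ at $M$. The $k$ sets reported on all-zero data are bounded, so they exclude $M$ with probability tending to one as $M\to\infty$.

Let each subject have law $Q$ with probability $1/k$, and be identically zero otherwise. With probability at least $e^{-1}(1-\alpha')^n$, exactly one subject has law $Q$ and all the data are zero. That subject is undercovered if its set excludes $M$.

For an isolated procedure, give every subject law $Q$. Some subject has all-zero data with probability $1-\{1-(1-\alpha')^n\}^k$. In both cases, let $M\to\infty$ and then $\alpha'\downarrow\alpha$. ∎

**Proof of Theorem 3.** Let $q_j=\inf\{t:P_j(S>t)\le\alpha\}$. Then $p_j>\alpha$ exactly when $t_j<q_j$, and $P_j(S\ge q_j)\ge\alpha$. Relabel the subjects so that $q_1\ge\cdots\ge q_k$.

Call subject $j$ *low* if $S_{j(r_j)}<q_j$, and *high* if $S_{j(s_j)}\ge q_j$. These events are disjoint. The first has probability at most $u_j$, and the second has probability at least $v_j$. Let $\xi_j$ equal $0$ for a low subject, $1+\kappa$ for a high subject, and $1$ otherwise. The $\xi_j$ are independent, and $\mathbb E\xi_j\ge1-u_j+\kappa v_j\ge1$. Their running product is thus a submartingale.

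Let $\sigma$ be the index of the $L$th high subject, or $k$ if there is none. Optional stopping gives
$$1\le\mathbb E\prod_{j\le\sigma}\xi_j\le(1+\kappa)^L\,\mathbb P(\text{no }j\le\sigma\text{ is low}).$$
On the event on the right, $t_j\ge S_{j(r_j)}\ge q_j$ for $j\le\sigma$, and $t_j\ge\tau\ge q_\sigma\ge q_j$ for $j>\sigma$. This proves the bound.

For sharpness, let subject $j$ have score $k+1-j$ with probability $\alpha'>\alpha$, and score $0$ otherwise. With $L=1$, the method fails exactly when a low subject occurs before every high subject. As $\alpha'\downarrow\alpha$, this probability tends to $\{1-(1-u-v)^k\}u/(u+v)$. Let $k\to\infty$. ∎

The remaining proofs use three standard facts. First, the method of types (Cover and Thomas, 2006, Section 11.1) gives
$$T^{-1}e^{-nD(R\|Q)}\le f_n(R,Q)\le e^{-nD(R\|Q)}. \tag{4}$$

Second, let $N$ be a sum of independent Bernoulli variables with $\mathbb EN=\mu$. The Chernoff bound and the inequality $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$ give
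$$\mathbb P(|\sqrt N-\sqrt\mu|>B)\le2e^{-B^2}. \tag{5}$$

Third, the squared Hellinger distance
$$H^2(\nu,\nu')=\sum_R\Big(\sqrt{\mu_R(\nu)}-\sqrt{\mu_R(\nu')}\Big)^2$$
is convex in $\nu$. Since types are sufficient, the laws of the full data under $\Pi$ and $\Pi^*$ are within $\sqrt k\,H(\Pi^*,\Pi)$ in total variation.

**Proof of Theorem 4.** Condition on the $P_j$, and let $\nu=\sum_j\delta_{P_j}$, so that $\mu_R(\nu)=\mathbb EN_R$. By (5), $\nu$ is feasible with probability at least $1-\delta/2$.

Consider the pairs $(A,R)$ for which this particular $\nu$ satisfies (2). They form a nonrandom collection of size at most $2^dT\le T^2$. By a union bound, with probability at least $1-\delta/2$, no pair in it has a subject with $R_j=R$ and $P_j(A^c)>\alpha$. When $\nu$ is feasible, every certified pair belongs to the collection. ∎

The next lemma underlies the lower bounds.

**Lemma 1.** *Let $\mathcal E$ be a nonrandom collection of pairs $(A,R)$, each satisfying*
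$$\int_{\{Q(A^c)>\alpha\}}f_n(R,Q)\,d\Pi^*(Q)\ge\omega/k .$$
*Under $\Pi^*$, any procedure using $n$ observations per subject satisfies*
$$\mathbb P\Big(\#\{j:(C_j,R_j)\in\mathcal E\}\ge\eta k,\ \max_jp_j\le\alpha\Big)\le e^{-\eta\omega}.$$

**Proof.** Given the data and the external randomness, the $P_j$ are independent. If $(C_j,R_j)\in\mathcal E$, the conditional probability that $p_j>\alpha$ is the displayed integral divided by $\mu_{R_j}(\Pi^*)\le1$. It is therefore at least $\omega/k$. Multiply the complementary probabilities. ∎

**Proof of Theorem 5.** Put $\eta_0=\eta/10$, $K=T/(\delta\eta_0)$ and $\nu_0=k\Pi$. Then
$$K\ge10T,\qquad K^{-1}\le\eta_0,\qquad \delta/(2T^2)\ge K^{-2},\qquad e^{2h\epsilon^2}\ge K^{14}.$$
Let $R'_j$ and $R_j''$ be the types of the first $n-h$ and the last $h$ observations of subject $j$. We proceed in four steps.

*Step 1: feasible measures are close to $\nu_0$.* By (5), with probability at least $1-2\eta_0$, every $\sqrt{N_R}$ is within $\sqrt{\log K}$ of $\sqrt{\mu_R(\nu_0)}$. Call this event $G$. On $G$, every feasible $\nu$ has $H^2(\nu,\nu_0)\le4T\log K\le K^2$.

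Call a pair $(A,R')$ *exposed* if some $\nu$ with $H^2(\nu,\nu_0)\le K^2$ satisfies
$$\int_{\{Q(A^c)>\alpha\}}f_{n-h}(R',Q)\,d\nu(Q)\ge K^9 .$$
This definition does not involve the data.

*Step 2: uncertified sets are usually exposed.* Let $g(R''\mid R)$ be the conditional probability of the last type given the full type. It does not depend on the sampling law, and
$$f_{n-h}(R',Q)\,f_h(R'',Q)=f_n(R,Q)\,g(R''\mid R). \tag{6}$$
Call subject $j$ *regular* if $g(R_j''\mid R_j)\ge K^{-3}$ and both $R_j'(A)$ and $R_j''(A)$ are within $\epsilon$ of $P_j(A)$ for every $A$. The first condition fails with probability at most $TK^{-3}\le\eta_0^2$. By Hoeffding's inequality, the second fails with probability at most $2^{d+1}e^{-2h\epsilon^2}\le\eta_0^2$. These bounds hold under every hierarchical law.

Suppose $G$ holds, $j$ is regular, $A$ is not certified for $R_j$, and $R_j'(A^c)\le\alpha-3\epsilon$. Then $R_j''(A^c)\le\alpha-\epsilon$. Hoeffding's inequality gives $f_h(R_j'',Q)\le K^{-14}$ whenever $Q(A^c)>\alpha$. For such $Q$, (6) yields
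$$f_{n-h}(R'_j,Q)\ge K^{11}f_n(R_j,Q).$$
Integrating against a feasible measure that violates (2) shows that $(A,R'_j)$ is exposed.

*Step 3: one alternative handles all exposed pairs.* There are at most $K^2$ exposed pairs. Choose a witnessing measure for each, and let $\bar\nu$ be their average. If there are none, take $\bar\nu=\nu_0$. Put
$$\nu^*=(1-K^{-4})\nu_0+K^{-4}\bar\nu .$$
Convexity gives $H(\nu^*,\nu_0)\le K^{-1}$. The total mass $k^*$ of $\nu^*$ therefore satisfies $|\sqrt{k^*}-\sqrt k|\le K^{-1}$, so $k^*\le4k$.

Let $\Pi^*=\nu^*/k^*$. The Euclidean inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$ gives $\sqrt k\,H(\Pi^*,\Pi)\le2\eta_0$. Moreover, every exposed pair satisfies
$$\int_{\{Q(A^c)>\alpha\}}f_{n-h}(R',Q)\,d\Pi^*(Q)\ge\frac{K^9K^{-4}K^{-2}}{4k}\ge\frac{K^2}k .$$

*Step 4: a valid competitor rarely uses these pairs.* Let $E_1$ be the event that $(C_j',R_j')$ is exposed for at least $\eta_0k$ subjects. Let $E_2$ be the event that $R_j'((C_j')^c)>\alpha-3\epsilon$ for at least $\eta_0k$ subjects. Let $V$ be the event that $P_j((C_j')^c)\le\alpha-4\epsilon$ for all $j$.

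Under $\Pi^*$, validity gives $\mathbb P(V^c)\le\delta'$. Lemma 1, at sample size $n-h$, gives $\mathbb P(E_1\cap V)\le e^{-\eta_0K^2}\le\eta_0$. On $E_2\cap V$, at least $\eta_0k$ subjects violate the second regularity condition. This has probability at most $\eta_0$ by Markov's inequality. The event $E_1\cup E_2$ depends only on the data and external randomness, so Step 3 shows that its probability under $\Pi$ is at most $\delta'+4\eta_0$.

Under $\Pi$, with probability at least $1-\eta_0$, fewer than $2\eta_0k$ subjects are irregular. Combining these bounds with Steps 1 and 2, at most $4\eta_0k$ of the sets $C'_j$ are uncertified, with probability at least $1-\delta'-7\eta_0$. ∎

**Proof of Theorem 6(a).** Write $\pi_R=\mu_R(\Pi)$.

*Step 1: undetectable subjects.* Fix $Q\notin\mathcal M$ and $0<c<\psi(Q)$. Taking $R=Q$ in (3) shows that $c<\lambda/2$. Let $\gamma=e^{nc}/k$ and $\Pi_Q=(1-\gamma)\Pi+\gamma\delta_Q$. We claim that $kH^2(\Pi_Q,\Pi)\to0$.

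The inequality $(\sqrt{x+y}-\sqrt x)^2\le\min\{y,y^2/(4x)\}$ gives, for large $n$,
$$kH^2(\Pi_Q,\Pi)\le2k\gamma^2+2\sum_{R:\,f_n(R,Q)>0}\min\Big\{k\gamma f_n(R,Q),\frac{k\gamma^2f_n(R,Q)^2}{\pi_R}\Big\}. \tag{7}$$
The first term tends to zero. There are polynomially many types, so it suffices to show that the largest summand is exponentially small. Let $R_n$ attain it. Every subsequence has a further subsequence along which $R_n\to R$ and $-n^{-1}\log\pi_{R_n}\to\iota\in[0,\infty]$. All these types are supported on the support of $Q$, so $D(R_n\|Q)\to D(R\|Q)$.

For $t\in(0,1)$, put $R^t=(1-t)R+tQ$. If $I(R^t)<\infty$, its minimizer $P^t\in\mathcal M$ is positive on the support of $Q$. Every neighborhood of $P^t$ has positive $\Pi$-mass, so (4) gives
$$\iota\le D(R\|P^t)\le\frac{I(R^t)+\operatorname{Ent}(R^t)}{1-t}-\operatorname{Ent}(R).$$
Here $\operatorname{Ent}$ is Shannon entropy, and the second inequality uses $R^t\ge(1-t)R$. Thus $\iota\le\liminf_{t\downarrow0}I(R^t)$. Since $D(R^t\|Q)\le D(R\|Q)$, it follows that
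$$\psi(Q)\le D(R\|Q)+\tfrac12(\lambda-\iota)_+ .$$
By (4), the exponential rate of the summand in (7) is at most
$$\min\{c-D(R\|Q),\ 2c-2D(R\|Q)-\lambda+\iota\}\le c-\psi(Q)<0 .$$
This proves the claim.

*Step 2: reduction to finitely many alternatives.* A pair $(A,P)$ violates the condition in (a) exactly when $D(P\|Q)<c'$ for some $Q$ with $Q(A^c)>\alpha$ and some $c'<\psi(Q)$. Each set $\{P:D(P\|Q)<c'\}$ is relatively open in one of the finitely many closed faces of the simplex. Hence countably many triples $(A,Q,c')$ cover all violations.

Choose finitely many triples $(A_i,Q_i,c_i')$ that cover all violations outside a set of laws $P$ of $\Pi$-mass less than $\eta/4$. If none is needed, the law of large numbers finishes the proof. Otherwise, let
$$\mathcal E=\bigcup_i\{(A_i,R):D(R\|Q_i)<c_i'\}.$$
If $D(P_j\|Q_i)<c_i'$, then $D(R_j\|Q_i)<c_i'$ with conditional probability tending to one. So, outside an event of probability $o(1)$, the presence of more than $\eta k$ violating subjects implies that at least $\eta k/2$ subjects have $(C_j,R_j)\in\mathcal E$.

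*Step 3: the alternative.* Choose $c_i\in(c_i',\psi(Q_i))$. If $Q_i\notin\mathcal M$, let $\Pi_i$ be the law in Step 1 with $c=c_i$. Otherwise let $\Pi_i=\Pi$. Let $\Pi^*$ be the average of the $\Pi_i$. By convexity, $kH^2(\Pi^*,\Pi)\to0$.

The hypothesis of Lemma 1 holds with $\omega\to\infty$. For $Q_i\notin\mathcal M$, this follows from (4), because the atom at $Q_i$ contributes at least a constant times $e^{n(c_i-c_i')}/(kT)$. For $Q_i\in\mathcal M$, take a neighborhood on which $Q(A_i^c)>\alpha$ and $Q\ge e^{-(c_i-c_i')}Q_i$ coordinatewise. It has positive $\Pi$-mass and contributes at least a constant times $e^{-nc_i}/T$, where $c_i<\lambda$.

Lemma 1 and validity now show that at least $\eta k/4$ subjects use pairs in $\mathcal E$ with $\Pi^*$-probability at most $\delta+o(1)$. The total variation bound transfers this to $\Pi$, and Step 2 gives the conclusion.

For isolated procedures, repeat Steps 2 and 3 with $\lambda$ in place of $\psi$, and replace the total variation bound by a coupling. The added atoms have total mass $o(1)$, so the data under $\Pi$ and $\Pi^*$ can be coupled to agree for all but $o_p(k)$ subjects. With the same external randomness, those subjects receive the same sets. ∎

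**Proof of Theorem 6(b).** Let $\nu_0=k\Pi$. By (5), there is an event $G_n$, with probability tending to one, on which every feasible $\nu$ satisfies
$$|\mu_R(\nu)-\mu_R(\nu_0)|\le2\beta\sqrt{\mu_R(\nu_0)}+\beta^2\quad\text{for all }R, \tag{8}$$
where $\beta=O(\sqrt{\log n})$. Also, $\mu_R(\nu_0)\le ke^{-nI(R)}$ by (4).

*Step 1: local mass bounds.* We claim that for each $Q_0$ and each $c>\psi(Q_0)$, there is a neighborhood $U$ of $Q_0$ such that, for large $n$ and on $G_n$, every feasible $\nu$ has $\nu(U)\le e^{nc}$. For $Q_0\in\mathcal M$, summing (8) bounds the total mass of $\nu$ by $2k+2T\beta^2$, which suffices.

Let $Q_0\notin\mathcal M$. Choose $R_0$ and $\epsilon>0$ with
$$D(R_0\|Q_0)+\tfrac12\{\lambda-I(R_0)\}_+<c-\epsilon .$$
Let $w$ be the sum of the squares of the polynomials defining $\mathcal M$. For some fixed $\ell$ and bounded function $g$, we can write $w(Q)=\mathbb E_Q\,g(Y_1,\ldots,Y_\ell)$. Choose types $R_n\to R_0$ for sample size $n-\ell$, supported on the support of $R_0$. Then
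$$w(Q)f_{n-\ell}(R_n,Q)=\sum_Ra_Rf_n(R,Q),$$
where $a_R$ is the conditional expectation, given full type $R$, of
$$g(Y_1,\ldots,Y_\ell)\,1\{(Y_{\ell+1},\ldots,Y_n)\text{ has type }R_n\}.$$
The $a_R$ do not depend on $Q$. They are bounded, and they vanish unless $R$ is within $O(1/n)$ of $R_n$.

The left side integrates to zero under $\nu_0$. Using (8) and the lower semicontinuity of $I$, we obtain
$$\int w(Q)f_{n-\ell}(R_n,Q)\,d\nu(Q)=\sum_Ra_R\{\mu_R(\nu)-\mu_R(\nu_0)\}\le\exp\Big[\frac n2\{\lambda-I(R_0)\}_++o(n)\Big].$$
The integrand is nonnegative. Choose $U$ so that $w(Q)\ge w(Q_0)/2$ and $Q\ge e^{-\epsilon}Q_0$ on $U$. There the integrand is at least $\exp[-n\{D(R_0\|Q_0)+\epsilon\}-o(n)]$, by (4). This proves the claim.

For arbitrary $\mathcal M$, take $w=1$ and $\ell=0$. The integral is then $\mu_{R_n}(\nu)\le2\mu_{R_n}(\nu_0)+2\beta^2$, which gives the claim with the factor $\frac12$ deleted.

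*Step 2: certification.* Suppose $(A,P)$ satisfies the condition in (b). Every $Q_0$ in the compact set $\{Q:Q(A^c)\ge\alpha\}$ then admits numbers $\psi(Q_0)<c<c'<D(P\|Q_0)$. By Step 1 and the joint lower semicontinuity of $D$, there are neighborhoods $U$ of $Q_0$ and $W$ of $P$ such that $\nu(U)\le e^{nc}$ and $D(R\|Q)>c'$ on $W\times U$. Hence
$$\int_Uf_n(R,Q)\,d\nu(Q)\le e^{-n(c'-c)}\quad\text{for every type }R\in W.$$
Take a finite subcover. For all types in a fixed neighborhood of $P$, the left side of (2) is exponentially small, while the right side is only polynomially small. So, on $G_n$ and for large $n$, the set $A$ is certified for all these types.

There are finitely many sets $A$, and $R_j\to P_j$ in probability. By dominated convergence, the probability that a given subject is an exception tends to zero. Markov's inequality finishes the proof. ∎

**Proof of Theorem 7.** On vectors whose coordinates sum to zero, use the inner product $\langle x,z\rangle=\sum_yx(y)z(y)/P(y)$. Write $z_\parallel$ and $z_\perp$ for the components tangent and normal to $\mathcal M$ at $P$. Put $Q=P+\sqrt{2\lambda}\,z$ and $R=P+\sqrt{2\lambda}\,x$.

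Only $Q$ with $D(P\|Q)\le\lambda$ and $R$ with $D(R\|Q)\le\lambda/2$ matter. By Pinsker's inequality, $z$ and $x$ therefore stay bounded. Uniformly on bounded sets,
$$D(P\|Q)/\lambda\to\|z\|^2,\qquad D(R\|Q)/\lambda\to\|x-z\|^2,\qquad I(R)/\lambda\to\|x_\perp\|^2 .$$
For $Q\in\mathcal M$, the limiting constraint is $z_\perp=0$ and $\|z\|\le1$. If $\mathcal M$ has full dimension near $P$, this is the only case. Otherwise, for $Q\notin\mathcal M$, the ratio $\psi(Q)/\lambda$ is, up to $o(1)$,
$$\min_{t\ge0}\Big\{(t-\|z_\perp\|)^2+\tfrac12(1-t^2)_+\Big\}=\begin{cases}\frac12-\|z_\perp\|^2,&\|z_\perp\|\le\frac12,\\ (1-\|z_\perp\|)_+^2,&\|z_\perp\|>\frac12.\end{cases}$$
In the second case the value is less than $\|z\|^2$. So the limiting constraint is $\|z_\parallel\|^2+2\|z_\perp\|^2\le\frac12$.

Conversely, tangent vectors of norm less than one are limits of points satisfying the strict constraint. The same holds for interior points of this ellipsoid with $z_\perp\ne0$.

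Finally, $Q(A^c)-p=\sqrt{2\lambda}\langle z,g\rangle$, where $g(y)=P(y)(1\{y\notin A\}-p)$. We have $\|g\|^2=p(1-p)$ and $\|g_\parallel\|=\rho\|g\|$. The maximum of $\langle z,g\rangle/\|g\|$ is $\rho$ over the tangent ball and $\frac12\sqrt{1+\rho^2}$ over the ellipsoid. ∎

**Proof of Theorem 8.** Let $F$ be the common score law, let $t_a$ satisfy $F(S>t_a)=a$, and put $b^*=b(a^*)$.

(a) By (4), $v=\exp\{-nD(b^*\|\alpha)+o(n)\}$. If $r/n\to a\in(0,\alpha)$, then $u=\exp\{-nD(a\|\alpha)+o(n)\}$. Hence $u/v\to0$ for $a<a^*$, and $u/v\to\infty$ for $a>a^*$. The chosen $r$ thus exists for large $n$ and satisfies $r/n\to a^*$. It follows that $F(S>S_{j(r)})\to a^*$ in probability. For $0<a<a^*$,
$$\mathbb P(\tau>t_a)\le ke^{-nD(b^*\|a)}\to0,$$
because $D(b^*\|a)>\lambda$. Therefore $p_j\to a^*$ in probability.

(b) We may assume $a<\alpha$. Given a valid threshold procedure, construct a procedure for binary data as follows. Replace each $0$ by a draw from $F(\cdot\mid S\le t_a)$ and each $1$ by a draw from $F(\cdot\mid S>t_a)$. Report $\{0\}$ if $t_j\le t_a$, and report $\{0,1\}$ otherwise. This procedure is valid, and it is isolated if the original is. When all subjects are Bernoulli$(a)$, the simulated scores have law $F$.

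We apply Theorem 6(a) with $\mathcal M=\{a\}$. It suffices to find $q>\alpha$ with $D(a\|q)<\psi(q)$. By continuity, it is enough to show that $D(a\|\alpha)<\psi(\alpha)$.

Let $b=b(a)$. Since $a>a^*$, we have $D(b\|a)<\lambda$. Write $\operatorname{logit}\alpha=\theta<0$ and $\operatorname{logit}a=\theta-t$, and define $\bar x$ by $\operatorname{logit}\bar x=\theta+t$. The function $V(x)=e^x/(1+e^x)^2$ is even and decreases in $|x|$, so
$$D(\bar x\|\alpha)=\int_0^tyV(\theta+y)\,dy\ge\int_0^tyV(\theta-y)\,dy=D(a\|\alpha).$$
Thus $b\le\bar x$. The function $x\mapsto D(x\|\alpha)-\frac12D(x\|a)$ has derivative $\frac12(\operatorname{logit}x-\operatorname{logit}\bar x)$, so it decreases on $[0,b]$. For $x\le b$, it follows that
$$D(x\|\alpha)+\tfrac12\{\lambda-D(x\|a)\}_+\ge D(b\|\alpha)+\tfrac12\{\lambda-D(b\|a)\}>D(a\|\alpha).$$
For $x>b$, we already have $D(x\|\alpha)>D(b\|\alpha)=D(a\|\alpha)$. The left side of the display is continuous on $[0,1]$, so its minimum $\psi(\alpha)$ exceeds $D(a\|\alpha)$.

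For isolated procedures we need only $D(a\|\alpha)<\lambda$, which holds for $a_0<a<\alpha$. ∎

**Proof of Theorem 9.** A Gaussian union bound gives
$$\Delta=\max_j|\hat\theta_j-\theta_j|\le\sqrt{2\lambda/\phi}+o_p(1).$$
Every score is at most $|\varepsilon_{ji}|+\Delta$. Hence each threshold is at most $\Delta$ plus the threshold computed from the scores $|\varepsilon_{ji}|$. Theorem 8(a), applied to these scores, proves the upper bound.

For the lower bound, take a valid interval procedure and arbitrary real scores $S_{ji}$. Draw independent $\theta_j$ from their law, apply the procedure to $\theta_j+S_{ji}$, and let $t_j$ be the upper endpoint minus $\theta_j$. The shifted data follow a hierarchical model, so this is a valid randomized threshold procedure.

Apply Theorem 8(b) with standard normal scores. With probability at least $1-\delta-o(1)$, all but $\eta k/2$ upper endpoints are at least $\theta_j+z(a^*(\lambda))-\eta$. Applying the same argument to $\theta_j-S_{ji}$ bounds the lower endpoints. A union bound completes the proof. ∎
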